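# Sharp Monte Carlo Error Bounds for Confidence Regions of Optimal Expected Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schafer and Stark showed that a Monte Carlo estimate of the Bayes expected size of a confidence set converges uniformly over a fixed polytope of priors. We determine the rate, after replacing their damping factor by a cap on the likelihood ratio. Suppose the polytope has $p$ vertices, $n$ data sets are simulated at each of $q$ random parameter values, and size is given by a fixed finite measure. The worst-case uniform error then has exact order $\min\{1,\ n^{-1/2}+q^{-1/2}+\sqrt{p/(nq)}\}$, with no regularity conditions on the densities. When the measure depends on the true parameter, we find the exact order for the minimax value, and the order of the uniform error up to a factor $\log q$. For continuous models on compact parameter spaces, convergence is uniform over all priors. We also construct a confidence set that has coverage at least $1-\alpha$ for every simulation size and whose true maximum risk is within the same error of Γ-minimax.

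## 1 Introduction

The expected size of a confidence set is an integral of the type II error probabilities of the tests it inverts (Pratt, 1961). Evans et al. (2005) used this fact to characterize the *minimax expected size* (MES) confidence set through a least favorable prior. Schafer and Stark (2007) (hereafter, SS) approximate that prior by simulation. They draw $q$ null parameter values, simulate $n$ data sets from each, and maximize an estimated Bayes risk over a polytope Γ of priors with $p$ vertices. Their main result, Theorem 2 of SS, is that the estimate converges almost surely, uniformly on Γ, for a fixed model and fixed Γ. It gives no rate, and it does not bound the true risk of a confidence set built from the output. This paper does both.

Bryan et al. (2007) gave a faster way to solve the simulated game. The closest error bounds we know come from the general theory of nested simulation. For bounded Lipschitz problems in dimension $p$, Hu et al. (2020) obtain uniform error $\epsilon$ with $n$ of order $\epsilon^{-2}$ and $q$ of order $p\epsilon^{-2}\log(1/\epsilon)$; Şen et al. (2026) treat deeper nesting. Growth of the sample size in proportion to the dimension is unavoidable for general convex Lipschitz objectives, even without nesting (Feldman, 2016).

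A second line of work computes optimal tests and decision rules numerically; see Elliott et al. (2015) and Moreira and Mourão (2016). Aradillas Fernández et al. (2025a) and Montiel Olea and Zubova (2026) prove guarantees for mirror descent. For one testing problem with $p$ null distributions, Aradillas Fernández et al. (2025b) find an approximately least favorable distribution from $O(p\epsilon^{-2}\log p)$ draws, together with a test of approximately correct size. These results concern the output of an iteration, and do not give uniform approximation of the Bayes risk.

The MES problem turns out to be easier than the general theory suggests. When size does not depend on the true parameter, the error caused by sampling the nulls is $O(q^{-1/2})$, *whatever the number of vertices*. The vertices enter only through their ratio to the total number $nq$ of simulations. Uniform error $\epsilon$ therefore needs only $n\asymp\epsilon^{-2}$ and $q\asymp p+\epsilon^{-2}$, even if the likelihood ratios have infinite variance. A larger $n$ allows $q\asymp\epsilon^{-2}$ for any $p$.

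Section 2 sets up the problem. Section 3 states the error bounds, and Section 4 gives the corresponding lower bounds. Section 5 constructs the confidence procedure, and Section 6 concludes. The longer proofs are in Section 7.

## 2 Preliminaries

Let $\{\mathbb P_\theta:\theta\in\Theta\}$ be distributions on $\mathcal X$ with densities $f_\theta$ with respect to a σ-finite measure μ. Let ν be a measure on Θ, and let $v_\theta(\eta)$ be the cost of including η in the confidence set when θ is true. Fix $0<\alpha<1$.

A decision function is a measurable map $d:\Theta\times\mathcal X\to[0,1]$, where $d(\eta,x)$ is the chance of including η when $x$ is observed. It belongs to $\mathcal D_\alpha$ if $\mathbb E_\eta d(\eta,X)\ge1-\alpha$ for ν-almost every η. For a prior π, put

$$g_\pi(\eta,x)=\int f_\theta(x)v_\theta(\eta)\,\pi(d\theta),\qquad r_\pi(\eta,x)=\frac{g_\pi(\eta,x)}{f_\eta(x)},$$

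with $r_\pi=0$ where $f_\eta=0$. The expected size of the confidence set, averaged over π, is

$$\mathbf R_\pi(d)=\iint d(\eta,x)\,g_\pi(\eta,x)\,\mu(dx)\,\nu(d\eta).$$

Let Γ be the convex hull of priors $\pi_1,\dots,\pi_p$. In subscripts and arguments, $i$ stands for $\pi_i$, a probability vector $w$ stands for $\sum_iw_i\pi_i$, and θ stands for the point mass at θ.

### 2.1 Assumptions

We assume throughout that:

1. $f_\theta(x)$ and $v_\theta(\eta)$ are jointly measurable.
2. $\nu(\Theta)=1$ and $0\le v_\theta(\eta)\le1$.

A finite ν and costs bounded by $M$ reduce to this case by scaling, which multiplies all errors by $M\nu(\Theta)$. We do not need the common support and separation assumptions of SS. We discard the μ-null set on which $\int f_\theta(x)\pi_i(d\theta)=\infty$ for some $i$.

The letter $C$ denotes a universal constant, and $c_\alpha$ a positive constant depending only on α. Their values may change from line to line.

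### 2.2 Bayes Risk and Duality

Let λ be the least integer greater than $1/\alpha$, so that $\lambda\le2/\alpha$. The following form of the Neyman–Pearson Lemma is a variant of the usual formula for a trimmed mean (compare Rockafellar and Uryasev, 2000).

**Lemma 1.** *Let $Y\ge0$ be a random variable and let $S(t)=\mathbb P(Y>t)$. Over random variables $D\in[0,1]$ with $\mathbb ED\le1-\alpha$,*

$$\min_D\ \{\mathbb E[YD]+\lambda(1-\alpha-\mathbb ED)\}=\int_0^\lambda(S(t)-\alpha)_+\,dt.\tag{1}$$

*If $S(\lambda)\le\alpha$, this is also the minimum of $\mathbb E[YD]$ subject to $\mathbb ED\ge1-\alpha$.*

*Proof.* Replacing $Y$ by $Y\wedge\lambda$ shows that the objective is at least

$$\int_0^\lambda\big(1-\alpha-\mathbb E[D\mathbf 1\{Y\le t\}]\big)\,dt.$$

Also $\mathbb E[D\mathbf 1\{Y\le t\}]\le\min\{1-\alpha,1-S(t)\}$. Both bounds are attained by the rule that accepts the smallest values of $Y$, randomizing at the threshold, until it has used mass $1-\alpha$ or exhausted $\{Y\le\lambda\}$. If $S(\lambda)\le\alpha$, this rule has $\mathbb ED=1-\alpha$. A rule with larger mean can be scaled down, so the second claim follows. □

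Define

$$S_\pi(\eta,t)=\mathbb P_\eta\{r_\pi(\eta,X)>t\},\qquad \beta_\pi(\eta)=\int_0^\lambda(S_\pi(\eta,t)-\alpha)_+\,dt.$$

Since $\mathbb E_\eta r_\pi(\eta,X)\le1$, we have $0\le\beta_\pi\le1$, and Markov's inequality gives $S_\pi(\eta,\lambda)<\alpha$. Apply Lemma 1 at each η, rejecting where $f_\eta=0$. The Bayes risk is then

$$B(\pi)\equiv\inf_{d\in\mathcal D_\alpha}\mathbf R_\pi(d)=\int\beta_\pi(\eta)\,\nu(d\eta).$$

The Γ-minimax risk is

$$V\equiv\inf_{d\in\mathcal D_\alpha}\max_{i}\mathbf R_i(d)=\max_{\pi\in\Gamma}B(\pi).\tag{2}$$

This is Theorem 1 of SS. It follows here from the minimax theorem, applied to the closure of the convex set of risk vectors in $[0,1]^p$.

## 3 The Monte Carlo Estimate

The simulation consists of $q$ independent *blocks*. In block $j$, draw $T_j\sim\nu$, and then draw $X_{j1},\dots,X_{jn}$ independently from $\mathbb P_{T_j}$. Let $\widehat S_{j,\pi}(t)$ be the fraction of the $n$ values $r_\pi(T_j,X_{jk})$ that exceed $t$, and set

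$$\widehat\beta_j(\pi)=\int_0^\lambda(\widehat S_{j,\pi}(t)-\alpha)_+\,dt,\qquad \widehat B(\pi)=\frac1q\sum_{j=1}^q\widehat\beta_j(\pi).\tag{3}$$

To compute $\widehat\beta_j(\pi)$, cap the ratios at λ, add the smallest $(1-\alpha)n$ of them (the last one fractionally), and divide by $n$.

SS use the same simulations and the same trimmed sums, without the cap. They instead multiply block $j$ by

$$K_j=1\wedge\frac{K}{\sum_i\bar r_{ij}},\qquad \bar r_{ij}=\frac1n\sum_kr_i(T_j,X_{jk}),$$

for a fixed $K>p$; see their equations (19), (21) and (69). We call theirs the *damped estimate*. Section 4 shows that it has no rate that holds uniformly over models, which is why we modify it.

Put

$$\Delta=\sup_{\pi\in\Gamma}|\widehat B(\pi)-B(\pi)|,\qquad \widehat V=\max_{\pi\in\Gamma}\widehat B(\pi).$$

Then $|\widehat V-V|\le\Delta$, and any maximizer of $\widehat B$ has Bayes risk at least $V-2\Delta$. Let $h$ be the smaller of $p$ and the dimension of the linear span of the functions $v_\theta$. We ignore the trivial case $v\equiv0$. If size does not depend on the true parameter, then $h=1$. If $v_\theta$ depends on θ only through its sign, as in an example of SS, then $h\le3$.

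**Theorem 1.** *For all $n,q,p\ge1$,*

$$\mathbb E\Delta\le\frac C\alpha\left(\frac1{\sqrt n}+\sqrt{\frac{\min\{h,\ \log(2p)\log^2(2q)\}}q}+\sqrt{\frac p{nq}}\right)\tag{4}$$

*and*

$$\mathbb E|\widehat V-V|\le\frac C\alpha\left(\frac1{\sqrt n}+\sqrt{\frac{\min\{h,\ \log(2p)\}}q}+\sqrt{\frac p{nq}}\right).\tag{5}$$

*Moreover, $\mathbb P(\Delta>\mathbb E\Delta+u)\le\exp(-2qu^2/\lambda^2)$ for all $u>0$.*

*Proof.* See Section 7.2.1. □

For the next two results, the simulation sizes depend on an index $m$, with $n_m\to\infty$ and $q_m/\log m\to\infty$. Strictly increasing sequences, as used by SS, satisfy these conditions.

**Corollary 1.** *Let Γ depend on $m$. If the right side of (4) tends to zero, then $\Delta\to0$ almost surely. When $h$ is bounded, it suffices that $p_m=o(n_mq_m)$. For fixed Γ, the damped estimate also converges to $B$ uniformly on Γ, almost surely.*

The last assertion is Theorem 2 of SS. Under continuity, the polytope can be removed altogether.

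**Corollary 2.** *Suppose Θ is a compact metric space with its Borel σ-field, and that $f_\theta(x)$ and $v_\theta(\eta)$ are continuous in θ for each $x$ and η. Then, almost surely, $\widehat B(\pi)\to B(\pi)$ uniformly over all priors π on Θ.*

*Proof.* Both corollaries are proved in Section 7.2.2. □

Corollary 2 does not require $\sup_\theta f_\theta$ to be integrable.

## 4 Lower Bounds

Each term in (5) is necessary. In the next theorem, a *model* consists of finite spaces Θ and $\mathcal X$, strictly positive densities, a measure ν, costs $v$, and $p$ vertices that are point masses, not necessarily distinct.

**Theorem 2.** *Let $n,q,p\ge1$.*

*(a) There is a model with $v\equiv1$ for which*

$$\mathbb E\Delta\ge\mathbb E|\widehat V-V|\ge c_\alpha\min\left\{1,\ \frac1{\sqrt n}+\frac1{\sqrt q}+\sqrt{\frac p{nq}}\right\}.$$

*(b) If the costs may depend on θ, the same holds with $\sqrt{\log(2p)/q}$ in place of $1/\sqrt q$.*

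*(c) Let $\widetilde B(w)$ be any estimate computed only from the $T_j$, the $X_{jk}$ and the ratios $r_i(T_j,X_{jk})$. There is a model with $v\equiv1$ for which*

$$\mathbb E\sup_w|\widetilde B(w)-B(w)|\ge c_\alpha\min\left\{1,\ \frac1{\sqrt q}+\sqrt{\frac p{nq}}\right\}.$$

*(d) Take $p=1$ and $v\equiv1$, and fix $K>1$. The worst-case bias of the damped estimate stays bounded away from zero as $n,q\to\infty$.*

*Proof.* See Section 7.2.3. □

For $v\equiv1$, the worst-case error of $\widehat B$ thus tends to zero if and only if $n\to\infty$, $q\to\infty$ and $p=o(nq)$. If $q\le\max\{n,p\}$, the term $n^{-1/2}$ is dominated by the other two, and by (c) no estimate based on these simulations has a better worst-case order. For unrestricted costs, (5) has the exact worst-case order, and (4) has it up to a factor $\log(2q)$.

## 5 Constructing the Confidence Set

A Bayes rule for a nearly least favorable prior need not be nearly minimax, as Aradillas Fernández et al. (2025a) emphasize. Estimated critical values also need not give the stated coverage. We avoid both problems by placing the observed data inside the simulated game. The coverage argument builds on the Monte Carlo tests of Dwass (1957). The risk bound uses leave-one-out symmetry, in the manner of Haussler et al. (1994).

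### 5.1 The Simulated Game

The statistician chooses acceptance probabilities $a=(a_{jk})\in[0,1]^{q\times n}$, subject to the *shortfalls*

$$\xi_j(a)=1-\alpha-\frac1n\sum_ka_{jk}$$

being nonnegative. The loss against vertex $i$ is

$$\ell_i(a)=\frac1q\sum_{j=1}^q\left[\frac1n\sum_{k=1}^nr_i(T_j,X_{jk})\,a_{jk}+\lambda\,\xi_j(a)\right].$$

This is the undamped game of SS, except that coverage may be given up at price λ. By Lemma 1 and the minimax theorem,

$$\min_a\max_i\ell_i(a)=\max_w\widehat B(w)=\widehat V.\tag{6}$$

Let $\widehat a$ be the minimizer of least Euclidean norm. It is unique, so permuting the blocks, or the data within a block, permutes $\widehat a$ in the same way. It is measurable, being the limit as $\delta\downarrow0$ of the minimizers of $\max_i\ell_i(a)+\delta\|a\|^2$, which are continuous in the ratios.

### 5.2 Inserting the Observed Data

Simulate blocks $2,\dots,q$ once. Given the observation $x$, exclude η if $f_\eta(x)=0$. Otherwise:

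1. Form block 1 from $T_1=\eta$, $X_{11}=x$, and $n-1$ draws from $\mathbb P_\eta$. Solve the game and record $\widehat a_{11}$.
2. For $l=1,\dots,\lambda$, form block 1 from $T_1=\eta$ and $n$ fresh draws from $\mathbb P_\eta$. Solve the game and record the shortfall $\xi^{(l)}$ of block 1.
3. Exclude η with probability $(1-\widehat a_{11})\prod_{l=1}^\lambda(1-\xi^{(l)})$.

Let $d^*(\eta,x)$ be the overall probability that η is included. The simulations are thus part of the randomization of the procedure.

**Theorem 3.** *For all $n,q,p$, the procedure has coverage at least $1-\alpha$ at every $\eta\in\Theta$, even conditionally on blocks $2,\dots,q$. Its risk satisfies*

$$\max_{\pi\in\Gamma}\mathbf R_\pi(d^*)\le\mathbb E\widehat V.$$

*In particular, its maximum risk over Γ exceeds $V$ by at most the right side of (5).*

*Proof.* Fix η, condition on blocks $2,\dots,q$, and suppose the observation has distribution $\mathbb P_\eta$. The $\lambda+1$ versions of block 1 are then independent and identically distributed. Let $z$ be their common expected shortfall. Symmetry within block 1 gives $\mathbb E\widehat a_{11}=1-\alpha-z$. The chance of excluding η is therefore

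$$(\alpha+z)(1-z)^\lambda\le\alpha e^{z/\alpha}e^{-\lambda z}\le\alpha.$$

For the risk, remove the conditioning and draw $T_1\sim\nu$ and $X_{11}\sim\mathbb P_{T_1}$. Since $d^*$ vanishes where $f_\eta$ does,

$$\mathbf R_i(d^*)=\mathbb E[r_i(T_1,X_{11})\,d^*(T_1,X_{11})].$$

The inclusion probability in step 3 is at most $\widehat a_{11}+\sum_l\xi^{(l)}$. Given $T_1$, each $\xi^{(l)}$ is independent of $X_{11}$, and $r_i(T_1,X_{11})$ has mean at most one. Hence

$$\mathbf R_i(d^*)\le\mathbb E[r_i(T_1,X_{11})\,\widehat a_{11}]+\lambda\,\mathbb E\xi_1(\widehat a).$$

The array in step 1 now has the distribution described in Section 3. By symmetry between and within blocks, the right side equals $\mathbb E\ell_i(\widehat a)$. By (6), this is at most $\mathbb E\widehat V$. □

To pass from Γ to the whole parameter space, let

$$\rho=\sup_\theta\inf_{\pi\in\Gamma}\|g_\theta-g_\pi\|_{L_1(\nu\times\mu)}.$$

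Then $\sup_\theta\mathbf R_\theta(d^*)\le\mathbb E\widehat V+\rho$, and $V$ is at most the unrestricted MES risk. So $d^*$ is minimax over all of Θ to within ρ plus the right side of (5). In the setting of Corollary 2, $\theta\mapsto g_\theta$ is continuous in $L_1$, by Scheffé's theorem and bounded convergence. Taking the vertices on a fine net then makes ρ arbitrarily small.

## 6 Conclusion

With capped likelihood ratios, the simulation scheme of SS has a finite-sample error bound that holds for every dominated model. When size is given by a fixed measure, the bound is sharp jointly in $n$, $q$ and $p$, and it permits any number of vertices that is small relative to $nq$. The same game yields a valid confidence set with nearly minimax expected size.

We have not determined whether the factor $\log(2q)$ in (4) is needed for general costs, nor the best dependence on α. The procedure of Section 5 solves $\lambda+1$ games for each value tested, and we have not studied its performance numerically.

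## 7 Supplemental Material

### 7.1 Standard Results

Below, the $\varepsilon_j$ are independent random signs, the $\gamma_j$ are independent standard normal variables, and index sets are countable.

**(T1) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Chapters 4 and 6). For independent bounded processes $Z_j$,

$$\mathbb E\sup_w\Big|\sum_j(Z_j(w)-\mathbb EZ_j(w))\Big|\le2\,\mathbb E\sup_w\Big|\sum_j\varepsilon_jZ_j(w)\Big|.$$

For nonrandom $z_j(w)\in[0,1]$, $j\le q$, let $Q=\mathbb E\sup_w|\sum_j\varepsilon_jz_j(w)|$. Applying a 1-Lipschitz function that vanishes at zero to each $z_j$ at most doubles $Q$. Also $Q\le\sqrt q+C\,\mathbb E\sup_w\sum_j\gamma_jz_j(w)$.

**(T2) Halfspaces.** If $\mathcal K\subset\mathbb R^N$ lies in a subspace of dimension at most $h$, where $h\ge1$, and $a,c\in\mathbb R^N$, then

$$\Big\|\sup_{y\in\mathcal K}\Big|\sum_j\varepsilon_ja_j\mathbf 1\{y_j>c_j\}\Big|\Big\|_{L_4}\le C\sqrt h\,\|a\|_2.$$

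The sets $\{j:y_j>c_j\}$ have VC dimension at most $h+1$, so this is the entropy bound for a VC class under the weights $a_j^2/\|a\|_2^2$ (van der Vaart and Wellner, 1996, Sections 2.2 and 2.6).

**(T3) Bounded differences** (Boucheron et al., 2013, Chapters 2 and 6). Suppose $Y$ is a function of independent variables, and changing the $j$th changes $Y$ by at most $c_j$. Then $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2\sigma^2/2}$ for all $t$, with $\sigma^2=\sum_jc_j^2/4$. A centered variable obeying this bound exceeds $u$ with probability at most $e^{-u^2/(2\sigma^2)}$. The maximum of $k$ such variables has mean at most $\sigma\sqrt{2\log k}$.

**(T4) Gaussian processes** (Boucheron et al., 2013, Chapters 5 and 13). If $Z,Z'$ are centered Gaussian processes with $\mathbb E(Z_s-Z_t)^2\le\mathbb E(Z'_s-Z'_t)^2$ for all $s,t$, then $\mathbb E\sup Z\le\mathbb E\sup Z'$. If $\mathbb E\sup Z<\infty$ and $\operatorname{Var}Z_t\le\sigma^2$ for all $t$, then $\mathbb P(\sup Z-\mathbb E\sup Z>u)\le e^{-u^2/(2\sigma^2)}$. Hence $\mathbb E(\sup Z-\mathbb E\sup Z)_+^4\le8\sigma^4$.

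**(T5) Assouad's lemma** (Tsybakov, 2009, Theorem 2.12, with Pinsker's inequality). Suppose distributions indexed by $\sigma\in\{-1,1\}^k$ have Kullback–Leibler divergence at most $1/2$ whenever their indices differ in one coordinate. Then every estimate of σ has expected Hamming error at least $k/4$ for some σ. We also use that the divergence of Bernoulli($a$) from Bernoulli($b$) is at most $(a-b)^2/(b(1-b))$.

### 7.2 Proofs

If $Y,Y'\ge0$ are defined on the same space and have survival functions $S,S'$, then

$$\int_0^\lambda|S(t)-S'(t)|\,dt\le\mathbb E[\,|Y-Y'|\wedge\lambda\,].\tag{7}$$

Thus $\beta_w(\eta)$, $B(w)$ and $\widehat B(w)$ are continuous in $w$. We may therefore take all suprema over rational probability vectors $w$.

#### 7.2.1 Proof of Theorem 1

Let $\overline B(w)=q^{-1}\sum_j\beta_w(T_j)$. We bound $\widehat B-\overline B$ and $\overline B-B$ separately.

**Lemma 2.** $\mathbb E\sup_w|\widehat B(w)-\overline B(w)|\le C\lambda\big(n^{-1/2}+\sqrt{p/(nq)}\big).$

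*Proof.* Condition on $T_1,\dots,T_q$. For $t>0$ and $\sigma\in\{-1,1\}^q$, put

$$Y_\sigma(t)=\sup_w\frac1q\sum_j\sigma_j\big(\widehat S_{j,w}(t)-S_w(T_j,t)\big).$$

The map $s\mapsto(s-\alpha)_+$ is 1-Lipschitz, so

$$\sup_w|\widehat B(w)-\overline B(w)|\le\int_0^\lambda\sup_w\frac1q\sum_j|\widehat S_{j,w}(t)-S_w(T_j,t)|\,dt=\int_0^\lambda\max_\sigma Y_\sigma(t)\,dt.$$

The $nq$ variables $X_{jk}$ are conditionally independent. As $w$ varies, the vector $(r_w(T_j,X_{jk}))_{j,k}$ stays in a subspace of dimension at most $p$. By (T1) and (T2), $\mathbb EY_\sigma(t)\le C\sqrt{p/(nq)}$ for each σ.

Changing one $X_{jk}$ changes $Y_\sigma(t)$ by at most $1/(nq)$. By (T3),

$$\mathbb E\max_\sigma\big(Y_\sigma(t)-\mathbb EY_\sigma(t)\big)\le\sqrt{\frac{2\log(2^q)}{4nq}}\le\frac1{\sqrt n}.$$

Add the two bounds and integrate over $t$. □

To bound $\overline B-B$, we let the prior be chosen separately at each $x$, keeping only the constraint that the marginal density of the data integrates to at most one. The next lemma handles that constraint by dyadic peeling.

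**Lemma 3.** *Let $b>0$ be measurable, with $0<\bar b=\int b\,d\mu<\infty$, and let $A\ge0$. Let $W(x,s)\ge0$ be a jointly measurable random function, nondecreasing in $s\ge0$, such that*

$$\mathbb E\big(W(x,s)-As\big)_+^4\le(s\,b(x))^2\quad\text{for all }x\text{ and }s>0.$$

*If $\mathcal F$ is a countable family of nonnegative functions with integral at most one, then*

$$\mathbb E\sup_{s\in\mathcal F}\int W(x,s(x))\,\mu(dx)\le3A+5\sqrt{\bar b}.$$

*Proof.* Put $u_k=u_k(x)=2^kb(x)/\bar b$ for $k\ge0$. Given $s\ge0$, the least $k$ with $s\le u_k$ satisfies $u_k\le2s+u_0$. By monotonicity,

$$W(x,s)\le(A+\sqrt{\bar b})(2s+u_0)+\sum_{k\ge0}\big(W(x,u_k)-Au_k-\sqrt{\bar b}\,u_k\big)_+.$$

With $s=s(x)$, the first term integrates to at most $3(A+\sqrt{\bar b})$. The sum does not depend on $s$. Since $(z-a)_+\le z_+^4/a^3$ for $a>0$, its $k$th term has mean at most

$$\frac{(u_kb(x))^2}{(\sqrt{\bar b}\,u_k)^3}=2^{-k}\frac{b(x)}{\sqrt{\bar b}}.$$

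Summing over $k$ and integrating gives $2\sqrt{\bar b}$. □

The next two proofs share some notation. Given $T_1,\dots,T_q$, write $f_j=f_{T_j}$ and $F=\sum_jf_j$, so that $\int F\,d\mu=q$. Integrals over $x$ are restricted to $\{F>0\}$. Put

$$G_w(x)=\big(g_w(T_j,x)\big)_{j\le q},\qquad s_i(x)=\int f_\theta(x)\,\pi_i(d\theta),\qquad s_w=\sum_iw_is_i,$$

$$\mathcal K(x,s)=\Big\{\sum_iu_iG_i(x):\ u_i\ge0\text{ rational},\ \sum_iu_is_i(x)\le s\Big\}.$$

Then $\int s_w\,d\mu\le1$ and $G_w(x)\in\mathcal K(x,s_w(x))$. The set $\mathcal K(x,s)$ contains zero and increases with $s$. It has two further properties:

- Since $0\le g_i\le s_i$, it lies in the convex hull of at most $p+1$ points of $[0,s]^q$, namely zero and the points $sG_i(x)/s_i(x)$ with $s_i(x)>0$.
- It lies in a subspace of dimension at most $h$, because each of the $p$ vectors $G_i(x)$ is in the span of the vectors $(v_\theta(T_j))_{j\le q}$.

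**Lemma 4.** $\mathbb E\sup_w|\overline B(w)-B(w)|\le C\sqrt{\lambda h/q}.$

*Proof.* Symmetrize, move the integral defining $\beta_w$ outside the supremum, and apply contraction. By (T1),

$$\mathbb E\sup_w|\overline B(w)-B(w)|\le\frac4q\int_0^\lambda\mathbb E\sup_w\Big|\sum_j\varepsilon_jS_w(T_j,t)\Big|\,dt.\tag{8}$$

Fix $t>0$, condition on the $T_j$, and define

$$W(x,s)=\sup_{y\in\mathcal K(x,s)}\Big|\sum_j\varepsilon_jf_j(x)\mathbf 1\{y_j>tf_j(x)\}\Big|.$$

Since $S_w(T_j,t)=\int f_j(x)\mathbf 1\{g_w(T_j,x)>tf_j(x)\}\,\mu(dx)$,

$$\Big|\sum_j\varepsilon_jS_w(T_j,t)\Big|\le\int W(x,s_w(x))\,\mu(dx).$$

Every $y\in\mathcal K(x,s)$ has $y_j\le s$, so only indices with $f_j(x)<s/t$ contribute to $W(x,s)$. The squares of their coefficients $f_j(x)$ sum to at most $sF(x)/t$. By (T2),

$$\mathbb EW(x,s)^4\le\big(ChsF(x)/t\big)^2.$$

Apply Lemma 3 with $A=0$ and $b=ChF/t$. The integrand in (8) is at most $C\sqrt{hq/t}$, and $\int_0^\lambda t^{-1/2}dt=2\sqrt\lambda$. □

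The second bound does not involve $h$. It combines the dyadic decomposition familiar from the Rademacher–Menshov inequality with Gaussian comparison, used as in Bartlett and Mendelson (2002).

**Lemma 5.** $\mathbb E\sup_w|\overline B(w)-B(w)|\le C\lambda\log(2q)\sqrt{\log(2p)/q}.$

*Proof.* Condition on the $T_j$. Since $S_w(T_j,\cdot)$ is nonincreasing,

$$\beta_w(T_j)=\max_{0\le c\le\lambda}\int_0^c(S_w(T_j,t)-\alpha)\,dt.$$

Let $L=1+\lceil\log_2q\rceil$. Let $\beta'_j(w)$ be the same maximum with $c$ restricted to multiples of $\lambda2^{1-L}$. Then $0\le\beta'_j(w)\le\beta_w(T_j)\le\beta'_j(w)+\lambda/q$. By (T1), it suffices to prove

$$\mathbb E\sup_w\sum_j\gamma_j\beta'_j(w)\le CL\sqrt{\lambda q\log(2p)}.\tag{9}$$

For $l=0,\dots,L-1$, divide $[0,\lambda]$ into $2^l$ equal intervals, said to have level $l$. For each such interval $I$, let $D_{jI}(w)=\int_IS_w(T_j,t)\,dt$. Every allowed interval $[0,c]$ is a union of at most $L$ nonoverlapping intervals $I$. By the Cauchy–Schwarz inequality,

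$$|\beta'_j(w)-\beta'_j(w')|^2\le L\sum_I|D_{jI}(w)-D_{jI}(w')|^2.$$

With independent standard normal variables $\gamma_{jI}$, (T4) gives

$$\mathbb E\sup_w\sum_j\gamma_j\beta'_j(w)\le\sqrt L\ \mathbb E\sup_w\sum_{j,I}\gamma_{jI}D_{jI}(w).\tag{10}$$

For $u\ge0$, let $\psi_{jI}(x,u)$ be the length of $[0,u]\cap f_j(x)I$, where $f_j(x)I$ is the dilate of $I$ by $f_j(x)$. Fubini's theorem gives $D_{jI}(w)=\int\psi_{jI}(x,g_w(T_j,x))\,\mu(dx)$. Define

$$Z_x(y)=\sum_{j,I}\gamma_{jI}\psi_{jI}(x,y_j),\qquad W(x,s)=\sup_{y\in\mathcal K(x,s)}Z_x(y)\ge0.$$

The sum on the right of (10) is at most $\int W(x,s_w(x))\,\mu(dx)$.

Intervals of one level do not overlap, so $\mathbb E(Z_x(y)-Z_x(y'))^2\le L\|y-y'\|_2^2$. Compare $Z_x$ with the linear process $\sqrt L\sum_j\gamma_jy_j$. By (T4), the convex hull property of $\mathcal K(x,s)$, and the maximal inequality in (T3),

$$\mathbb EW(x,s)\le As,\qquad A=\sqrt{2Lq\log(p+1)}.$$

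At level $l$, the numbers $\psi_{jI}(x,y_j)$ are each at most $\lambda2^{-l}f_j(x)$, and their sum over $I$ is at most $y_j\le s$. Hence $\operatorname{Var}Z_x(y)\le2\lambda sF(x)$ on $\mathcal K(x,s)$. By (T4),

$$\mathbb E(W(x,s)-As)_+^4\le(6\lambda sF(x))^2.$$

Lemma 3 with $b=6\lambda F$ bounds (10) by $\sqrt L\,(3A+5\sqrt{6\lambda q})$. This proves (9). □

Lemmas 2, 4 and 5 give (4).

For (5), let $\overline V=\max_w\overline B(w)$. Lemma 2 bounds $\mathbb E|\widehat V-\overline V|$, and Lemma 4 gives $\mathbb E|\overline V-V|\le C\sqrt{\lambda h/q}$. It remains to show that $\mathbb E|\overline V-V|\le C\sqrt{\log(2p)/q}$.

If $w^*$ maximizes $B$, then $\overline V\ge\overline B(w^*)$, which is an average of $q$ independent $[0,1]$-valued variables with mean $V$. So $\mathbb E(V-\overline V)_+\le q^{-1/2}$.

In the other direction, fix $d\in\mathcal D_\alpha$ and let $e_i(\eta)=\int d(\eta,x)g_i(\eta,x)\,\mu(dx)\in[0,1]$. Then $\mathbb Ee_i(T_j)=\mathbf R_i(d)$. For almost every η, $\beta_w(\eta)\le\sum_iw_ie_i(\eta)$ for all $w$. Therefore $\overline V\le\max_iq^{-1}\sum_je_i(T_j)$ almost surely, and (T3) gives

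$$\mathbb E(\overline V-V)_+\le\max_i\mathbf R_i(d)-V+\sqrt{\frac{\log(p+1)}{2q}}.$$

Taking the infimum over $d$ and using (2) proves (5).

Finally, replacing one block changes Δ by at most $\lambda/q$, so the tail bound follows from (T3). This proves Theorem 1. □

#### 7.2.2 Proofs of Corollaries 1 and 2

The tail bound in Theorem 1 is summable in $m$ for each $u>0$. The assertions about Δ in Corollary 1 follow by the Borel–Cantelli lemma.

For the damped estimate, call block $j$ good if $\max_i\bar r_{ij}\le\min\{\alpha\lambda,K/p\}$. This threshold exceeds one. By the law of large numbers given $T_j$, and bounded convergence, the probability that a block is good tends to one.

In a good block, $K_j=1$, and Markov's inequality gives $\widehat S_{j,w}(\lambda)\le\alpha$ for every $w$. By Lemma 1, the block contributes equally to the two estimates. In any block, both contributions lie in $[0,\max\{K,\lambda\}]$. The fraction of blocks that are not good tends to zero almost surely, by (T3) and Borel–Cantelli. This proves Corollary 1.

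For Corollary 2, fix $\delta>0$. Choose a Borel map of Θ into a finite subset that moves each point by less than δ. Let $\pi'$ be the image of π under this map, and let Γ be the polytope of priors on the finite subset. Put

$$\omega_\delta(\eta,x)=\lambda\wedge\sup\{|r_\theta(\eta,x)-r_{\theta'}(\eta,x)|:\operatorname{dist}(\theta,\theta')<\delta\}.$$

This is measurable, since the supremum can be taken over a countable dense set. For every π, $|r_\pi-r_{\pi'}|\wedge\lambda\le\omega_\delta$. By (7),

$$\sup_{\text{all }\pi}|\widehat B(\pi)-B(\pi)|\le\Delta+\mathbb E\omega_\delta(T_1,X_{11})+\frac1{nq}\sum_{j,k}\omega_\delta(T_j,X_{jk}).$$

By Corollary 1, and (T3) applied to the blocks, the right side converges almost surely to $2\,\mathbb E\omega_\delta(T_1,X_{11})$. Uniform continuity in θ gives $\omega_\delta\to0$ pointwise as $\delta\to0$. Bounded convergence along a sequence of values of δ completes the proof. □

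#### 7.2.3 Proof of Theorem 2

A sum of three terms is at most three times the largest, so we may use a separate model for each term. Costs equal one unless stated otherwise.

**The term $n^{-1/2}$.** Let $\mathcal X=\Theta=\{0,1\}$, with $\mathbb P_0(X=1)=\alpha$ and $\mathbb P_1(X=1)=(1+\alpha)/2$. Put every vertex at $\theta=1$. Then

$$r(0,x)=\frac12+\frac x{2\alpha}<\lambda,\qquad r(1,x)=1,\qquad \beta(0)=\frac{1-\alpha}2,\qquad \beta(1)=1-\alpha.$$

Let ν be the point mass at 0, and let $\bar X_j$ be the mean of block $j$. By (3),

$$\widehat\beta_j=\frac{1-\alpha}2+\frac{(\bar X_j-\alpha)_+}{2\alpha}.$$

The sequence $\sqrt n\,\mathbb E(\bar X_1-\alpha)_+$ is positive. It has a positive limit, by the central limit theorem and boundedness of second moments. Hence $\mathbb E\widehat V-V\ge c_\alpha n^{-1/2}$.

**The term $q^{-1/2}$.** In the same model, take $\nu\{0\}=1/2\pm\epsilon$ with $\epsilon=1/(8\sqrt q)$. The two values of $V$ differ by $(1-\alpha)\epsilon$. The ratios are the same functions of the simulations in both cases, and the two laws of the simulations have divergence at most $4q\epsilon^2/(1/4-\epsilon^2)<1/2$. By (T5) with $k=1$, every estimate of $V$ has expected error at least $(1-\alpha)\epsilon/8$ in one of the two cases. This gives the term in both (a) and (c).

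**The term $\sqrt{p/(nq)}$.** For $p=1$ this term is at most $q^{-1/2}$. Otherwise we may assume that $p$ is even, repeating a vertex if necessary. Write $N=nq$.

Let $\Theta=\{0,1,\dots,p\}$ and $\mathcal X=\{1,\dots,p\}\times\{0,1\}$. Let ν be the point mass at 0, and put the vertices at $1,\dots,p$. For $0\le\epsilon\le\alpha(1-\alpha)/8$ and $\sigma\in\{-1,1\}^{p/2}$, set $\tau_{2a-1}=\alpha+\epsilon\sigma_a$ and $\tau_{2a}=\alpha-\epsilon\sigma_a$. Define

$$f_0(i,1)=\frac{\tau_i}p,\qquad f_0(i,0)=\frac{1-\tau_i}p,$$

$$f_l=r_lf_0,\qquad r_l(i,y)=\frac14+\frac p4\mathbf 1\{i=l\}+\frac y{2\alpha},\qquad 1\le l\le p.$$

Since $\mathbb P_0(y=1)=\alpha$, each $f_l$ is a probability density. The functions $r_l$ do not depend on σ.

For $\zeta\in\{-1,1\}^{p/2}$, let $w^\zeta$ put weight $2/p$ on $2a-1$ if $\zeta_a=1$, and on $2a$ otherwise. Then $r_{w^\zeta}\le3/4$ on $\{y=0\}$, and $r_{w^\zeta}>3/4$ on $\{y=1\}$. The Neyman–Pearson test accepts exactly on $\{y=0\}$, so

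$$B_\sigma(w^\zeta)=\frac{1-\alpha}2-\frac\epsilon{2p}\sum_a\zeta_a\sigma_a.$$

Consequently $\max_\zeta|B_\sigma(w^\zeta)-B_{\sigma'}(w^\zeta)|=\epsilon H(\sigma,\sigma')/p$, where $H$ is Hamming distance.

For (c), take $\epsilon=\frac18\alpha(1-\alpha)\min\{1,\sqrt{p/N}\}$. The simulations are $N$ independent draws from $f_0$. For neighboring values of σ, their laws have divergence at most

$$\frac{32N\epsilon^2}{p\,\alpha(1-\alpha)}\le\frac12.$$

Given $\widetilde B$, choose $\widehat\sigma$ to minimize $\max_\zeta|\widetilde B(w^\zeta)-B_{\widehat\sigma}(w^\zeta)|$. The triangle inequality gives

$$\epsilon H(\widehat\sigma,\sigma)/p\le2\sup_w|\widetilde B(w)-B_\sigma(w)|.$$

By (T5), the expected supremum is at least $\epsilon/16$ for some σ. This completes (c).

For (a), take $\epsilon=0$. The test that accepts on $\{y=0\}$ has risk $(1-\alpha)/2$ at every vertex, so $V\le(1-\alpha)/2$. The ratio $r_{w^\zeta}(i,y)$ equals $1/4$ if $y=0$ and $w_i^\zeta=0$, and is at least $3/4$ otherwise. Let $N_i$ be the number of draws equal to $(i,0)$. Use the bound $\widehat\beta_j(w)\ge\int_0^{3/4}(\widehat S_{j,w}(t)-\alpha)\,dt$, and choose ζ to omit the member of each pair with the smaller $N_i$. This gives

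$$\widehat V\ge\frac34(1-\alpha)-\frac1{2N}\sum_a\min\{N_{2a-1},N_{2a}\}.$$

Taking expectations,

$$\mathbb E\widehat V-V\ge\frac p{8N}\,\mathbb E|N_1-N_2|.$$

The variable $N_1-N_2$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $u=2N(1-\alpha)/p$, and its fourth moment is at most $u+3u^2$. Hölder's inequality gives

$$\mathbb E|N_1-N_2|\ge\frac{u^{3/2}}{(u+3u^2)^{1/2}}\ge\frac12\min\{u,\sqrt u\}.$$

Thus $\mathbb E\widehat V-V\ge c_\alpha\min\{1,\sqrt{p/N}\}$, which completes (a).

**Part (b).** Let $\mathcal X$ be a single point. Let Θ be the disjoint union of $\{1,\dots,p\}$, which carries the vertices, and $\{0,1\}^p$, on which ν is uniform. Set $v_i(\eta)=\eta_i$ for η in the cube, and set all other costs to zero. If $\bar T$ is the average of the $T_j$, then

$$\widehat V-V=(1-\alpha)\big(\max_i\bar T_i-\tfrac12\big).$$

There are universal constants $c_0,c_1\in(0,1)$ such that, for every $l\ge1$, a sum of $l$ independent fair Bernoulli variables exceeds its mean by at least $c_1\sqrt l$ with probability at least $c_0$. Put $k=\min\{q,\ 1+\lfloor\log p/\log(1/c_0)\rfloor\}$, and split the blocks into $k$ groups of size at least $q/(2k)$.

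For a given coordinate $i$, the excess occurs in every group with probability at least $c_0^k\ge c_0/p$. The coordinates are independent. Hence $\max_i\bar T_i-1/2\ge c_1\sqrt{k/(2q)}$ with probability at least $1-e^{-c_0}$. Together with (a), this proves (b).

**Part (d).** Take the two-point model with $\mathbb P_0(X=1)=\delta$ and $\mathbb P_1(X=1)=(1+\delta)/2$, where $\delta=1/(4Kn)$. Let ν be the point mass at 0 and put the vertex at 1. Then $r(0,0)=1/2$ and $r(0,1)\ge2Kn$. Once $\delta\le\alpha$, the Bayes risk is $(1-\alpha)/2$.

A block with at most $\alpha n$ ones has undamped value $(1-\alpha)/2$. Any other block occurs with probability at most $\delta/\alpha$ and has damped value at most $K$. A block containing a one has $K_j\le1/2$, and such a block occurs with probability at least $1-e^{-1/(4K)}$. The mean of the damped estimate therefore falls below the Bayes risk by at least

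$$\frac{1-\alpha}4\big(1-e^{-1/(4K)}\big)-\frac1{4\alpha n},$$

for every $q$. This proves (d), and with it Theorem 2. □
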